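# A DETERMINISTIC ALGORITHM FOR APPROXIMATING THE VOLUME OF WELL-CENTRED POLYTOPES OF SMALL LEVERAGE

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm which approximates, with relative error $\epsilon$, the volume of a polytope $\{x\in\mathbf R^n: Ax=b,\ 0\le x_j\le u_j\}$ under two assumptions. The suitably scaled leverage scores of $A$ must be at most $\eta\le\log^{-C}(20n/\epsilon)$, and the centroid must be roughly known or satisfy one of two conditions under which we can locate it. The running time is $(n/\epsilon)^{O(\log n/\log(1/\eta))}$ times a polynomial in the input size. This is polynomial when $\eta=n^{-\kappa}$ with $\kappa>0$ fixed, which permits as many as $n^{1-\kappa}$ equations. The proof uses isoperimetry to show that the derivatives of a log-concave density at its mode nearly satisfy a contracting system of equations.

## Introduction

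Dyer, Frieze and Kannan [1991] showed that the volume of a convex body can be approximated in random polynomial time. For bodies given by an oracle, randomness is necessary [Bárány and Füredi 1987]. Whether it is necessary for explicitly given polytopes is a long-standing question; see Lee and Vempala [2018]. We do not settle that question in general. We remove the randomness for a large class of polytopes in which no single variable has much influence on the equations.

Every polytope is affinely equivalent to one of the form
$$K=\{x\in Q: Ax=b\},\qquad Q=\prod_{j=1}^n[0,u_j],\quad u_j\in(0,\infty].$$
We assume that the data are rational, that $A$ is $k\times n$ of rank $k\ge1$, and that $K$ is bounded and meets the interior of $Q$.

By an *exponential variable* on $[0,u_j]$ with parameter $\theta_j$ we mean one with density proportional to $e^{-\theta_jx}$ there. Each interior point $z$ of $Q$ is the vector of means $m(\theta)$ for exactly one $\theta$. Let $s_j(z)$ be the corresponding standard deviations. (If $u_j=\infty$ then $s_j(z)=z_j$.) Let $P(z)$ be the orthogonal projection onto the row space of $A\,\mathrm{diag}(s(z))$.

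The *leverage* at $z$ is $\max_jP_{jj}(z)$. It lies between $k/n$ and $1$. We write $\|P\|_\infty$ for the largest absolute row sum of $P$. The *maximum entropy point* is the unique $z\in K$ whose $\theta$ lies in the row space of $A$. It is found by convex programming [Barvinok and Hartigan 2010]. Two points $z,z'$ are *within a factor $\rho$* if all the ratios $z_j/z_j'$, and $(u_j-z_j)/(u_j-z_j')$ for finite $u_j$, lie in $[1/\rho,\rho]$.

**Theorem 1** There is an absolute constant $C_0$ with the following property. Let $0<\epsilon<1$, $\ell=\log(20n/\epsilon)$ and $\eta\le\ell^{-C_0}$. Suppose we are told that one of the following holds.

(a) We are given a point with leverage at most $\eta$ which is within a factor $\eta^{-1/10}$ of the centroid of $K$.

(b) At the maximum entropy point the leverage is at most $\eta$, and $\eta\min\{\sqrt k,\|P\|_\infty^2\}\le\ell^{-C_0}$.

(c) Each column of $A$, together with its bound $u_j$, occurs at least $1/\eta$ times.

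Then $\mathrm{Vol}_{n-k}(K)$ can be found deterministically, within a factor $e^{\pm\epsilon}$, in time $(n/\epsilon)^{O(\log n/\log(1/\eta))}$ times a polynomial in the input size. ■

Within the permitted range of $\epsilon$, the time is polynomial when $\eta=n^{-\kappa}$, and it is always quasi-polynomial. Here are some examples.

- Case (a) covers every central section of the cube with small leverage, since the centroid is known. If $A$ has orthogonal rows with entries $\pm1$, then $\eta=k/n$. So we reach codimension $n^{1-\kappa}$ in polynomial time, and codimension $n/\ell^{C_0}$ in quasi-polynomial time.
- Case (b) covers the perfect matching polytope of a $d$-regular bipartite graph with constant spectral gap, once $d$ exceeds a fixed power of $\ell$. Here $\eta=O(1/d)$ and $\|P\|_\infty=O(\log n)$; for the latter see Lawler and Narayanan [2009].
- Case (c) places no condition on the distinct columns or on $b$. With multiplicity one it would be the general problem.

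Our result should be compared with the following. Barvinok and Hartigan [2010] express the volume through the density of a sum of independent vectors. They show that this density is nearly Gaussian when, roughly, $\eta k^2$ is small, which needs $k<n^{1/3}$. Barvinok and Rudelson [2024] approximate any section of the orthant within a factor $C^k$. Tandon [2026] approximates any polytope within a factor exponential in its dimension, in quasi-polynomial time. Gunluk [2026] obtains relative error $\epsilon$ for a cube cut by a fixed number of monotone constraints, and Barvinok [2026] treats integrals whose terms have sparse, weak dependencies. Corrections to the Gaussian formula are known for structured families; see Canfield and McKay [2009] and, for a related counting problem, Isaev, McKay and Zhang [2025]. In our range the Gaussian formula is far from correct. Already for a product of $k$ simplices it is wrong by a factor $e^{\Theta(\eta k)}$.

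We start from the Barvinok–Hartigan representation, but study the density at its mode rather than at its mean. This is the device behind the effective action in physics [Jackiw 1974]. Integration by parts, as in Barbour [1986], expresses each derivative of the log-density through the others. At the mode these equations contract, with a ratio that is a power of $\eta$. To truncate them we need bounds on the derivatives that are nearly free of the dimension, and these come from the isoperimetric inequality of Klartag [2023]. So isoperimetry is again the key, although no random walk is run.

In §1 we describe the algorithm. In §2 we prove it correct, assuming a theorem on sums of independent vectors. That theorem is proved in §3, using estimates collected in §4.

### Notation and values used throughout

$C$ and $c$ are positive absolute constants which may change from line to line. They do not depend on $C_0$, or on $C_1$ below, which are chosen sufficiently large.

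We put $d_j(z)=\min\{z_j,u_j-z_j\}$. For $z=m(\theta)$,
$$d_j(z)/\sqrt3\le s_j(z)\le d_j(z),\qquad |\theta_j|\,s_j(z)\le1. \tag{1}$$
The first two inequalities hold for every monotone log-concave density on $[0,u_j]$. The last follows from the formula for the variance.

For a tensor $U$, $\|U\|$ is the Euclidean norm of its entries, and $U[a^h]$ is its contraction with the vector $a$ in each of the first $h$ indices. The operator norm of a matrix is $\|\cdot\|_{op}$, and the $L^q$ norm of a random variable is $\|\cdot\|_q$.

We use these standard facts.

**(F1)** A log-concave density on $\mathbf R$ with mean 0 and variance 1 is at most $Ce^{-c|x|}$, is at least $c$ on $[-1/9,1/9]$, and has Poincaré constant at most $C$ [Lovász and Vempala 2007; Bobkov 1999].

**(F2)** A log-concave probability measure in $\mathbf R^n$ satisfies $\mathrm{Var}\,F\le C_P\,\mathbf E|\nabla F|^2$ with $C_P\le C\|\mathrm{Cov}\|_{op}\log n$ [Klartag 2023]. As for any Poincaré inequality, it follows that $\|F-\mathbf EF\|_q\le Cq\sqrt{C_P}\,\||\nabla F|\|_q$ for $q\ge2$.

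**(F3)** Under such a measure, if $M(x)$ is a symmetric $k\times k$ matrix with $\sum_j(\partial_jM)^2\preceq vI$ everywhere, then $\Pr(\|M-\mathbf EM\|_{op}\ge\lambda\sqrt{C_Pv})\le Cke^{-c\lambda}$ [Huang and Tropp 2021].

We describe the algorithm in real arithmetic. Its two iterations, a contraction and a subgradient method, tolerate small errors at every step, so rounding does not affect the stated running time.

## 1. The algorithm

Call a random variable *$\delta$-smooth* if it has the form $tY+\sqrt{1-t^2}\,Z$ with $t\ge0$ and $\sqrt{1-t^2}\ge\delta$. Here $Y$ is an exponential variable on an interval or half-line, normalised to mean 0 and variance 1, and $Z$ is an independent standard normal variable.

**Theorem 2** Let $0<\delta<1$ and $\ell=\log(20n/\delta)$. Let $X_1,\dots,X_n$ be independent and $\delta$-smooth. Let $a_1,\dots,a_n\in\mathbf R^k$ satisfy
$$\sum_ja_ja_j^T=I,\qquad |a_j|^2\le\eta\le\ell^{-C_1}.$$
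Let $p$ be the density of $S=\sum_jX_ja_j$, and $y^*$ its mode. Then

(i) $y^*$ and $\log p(y^*)$ can be found deterministically, with error at most $\delta$, in time $(n/\delta)^{O(\log n/\log(1/\eta))}$;

(ii) $|\mathbf E(X_j\mid S=y^*)|\le\ell^C|a_j|^2$ for every $j$. ■

The mode is unique, because $-\log p$ is convex, real analytic and tends to infinity. It therefore depends continuously on the data. By (F1) and dominated convergence, so do the moments and one-dimensional marginals of $X$ conditioned on $S=y^*$.

Let $v$ be the density of the image under $A$ of Lebesgue measure on $Q$. Then
$$\mathrm{Vol}_{n-k}(K)=\det(AA^T)^{1/2}\,v(b).$$
We compute $v(b)$ as follows.

**1.** Choose a reference point $z$ and a factor $\rho$.

- In case (a), $z$ is the given point and $\rho=\eta^{-1/10}$.
- In case (b), $z$ is the maximum entropy point and $\rho=1$.
- In case (c), $z$ is the average of $2n$ points of $K$ which maximise and minimise the coordinates, and $\rho=2n$.

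Since $\eta\ge1/n$, we always have $\rho\le2n$. Let $\zeta$ be the centroid of $K$. A nonnegative affine function on $K$ is at most $n$ times its value at $\zeta$. Hence $\zeta$ is within a factor $\rho$ of $z$ in case (c), as it is in case (a).

**2.** Smooth the box. Put $\sigma=c\epsilon/n^4$ and $\sigma_j=\sigma d_j(z)$, and let
$$w_j(x)=\Pr(x-\sigma_jZ\in[0,u_j]).$$
Let $\tilde v$ be the density of the image under $A$ of the measure $\prod_jw_j(x_j)\,dx$.

**3.** Say that $\theta\in\mathbf R^n$ is *in range* if $m(\theta)$ is within a factor $4\rho$ of $z$. This confines each $\theta_j$ to an interval, so $D=\{\lambda:A^T\lambda\text{ is in range}\}$ is a polytope. Minimise over $D$ the convex function
$$\Psi(\lambda)=\max_y\{\log\tilde v(y)-\lambda\cdot(y-b)\},$$
and return the minimum as the estimate of $\log v(b)$.

Theorem 2 enters in the evaluation of $\Psi$. For $\theta$ in range, let $X^\theta$ have independent coordinates with densities proportional to $e^{-\theta_jx}w_j(x)$. Let $p_\theta$ be the density of $AX^\theta$, let $y(\theta)$ be its mode, and put
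$$\bar x(\theta)=\mathbf E(X^\theta\mid AX^\theta=y(\theta)).$$
If $\theta=A^T\lambda$, then $b-y(\theta)$ is a subgradient of $\Psi$ at $\lambda$, and
$$\Psi(\lambda)=\lambda\cdot b+\sum_j\log\int e^{-\theta_jx}w_j(x)\,dx+\log p_\theta(y(\theta)). \tag{2}$$

Now $X_j^\theta$ is the exponential variable with parameter $\theta_j$ plus an independent normal variable of mean $-\theta_j\sigma_j^2$ and variance $\sigma_j^2$. Write $m=m(\theta)$. By (1), the mean of $X_j^\theta$ is within $n^{-2}s_j(m)$ of $m_j$, and its standard deviation lies between $s_j(m)$ and $2s_j(m)$. After normalisation it is $\delta$-smooth for any $\delta\le c\sigma/\rho$. When $AX^\theta$ is normalised to have mean 0 and covariance $I$, we are in the setting of Theorem 2, with $|a_j|^2\le4P_{jj}(m)$.

Call $\theta$ *good* if it is in range and the leverage at $m(\theta)$ is at most $\sqrt\eta/4$. For good $\theta$, Theorem 2 applies with $\sqrt\eta$ in place of $\eta$ and with $\delta$ a fixed power of $\epsilon/n$. Part (ii) gives
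$$|\bar x_j(\theta)-m_j|\le\big(\ell^CP_{jj}(m)+n^{-2}\big)\,s_j(m). \tag{3}$$

Multiplying the columns of a matrix by factors in $[1/h,h]$ changes each $P_{jj}$ by a factor of at most $h^4$. So in cases (a) and (b) every $\theta$ in range is good, its leverage being at most $C\eta^{3/5}$. In case (c), if $\theta=A^T\lambda$ then identical variables have equal parameters, and the leverage is at most $\eta$. Thus $A^T\lambda$ is good for every $\lambda\in D$, in all three cases.

## 2. Proof of correctness of the algorithm

Put $z'=\zeta$ in cases (a) and (c), and $z'=z$ in case (b). Then $z'$ lies in $K$ and is within a factor $2n$ of $z$.

**Lemma 1** $|\log\tilde v(b)-\log v(b)|\le\epsilon/4$. In cases (a) and (c), the barycentre $\tilde\zeta$ of the weight $\prod_jw_j(x_j)$ on $\{Ax=b\}$ satisfies $|\tilde\zeta_j-\zeta_j|\le d_j(\zeta)/10$.

**Proof** Let $e_j=\sigma_jZ_j$ with independent standard normal $Z_j$, and let $K_e=\{x\in Q+e:Ax=b\}$. The weight is the expectation of the indicator of $K_e$. Put
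$$\tau=\max_j|e_j|/d_j(z')\le2n\sigma\max_j|Z_j|.$$
Then $K_e$ lies in the dilation of $K$ about $z'$ by $1+\tau$. If $\tau<1$, it contains the dilation by $1-\tau$. So its symmetric difference with $K$ has relative volume at most $(1+\tau)^n-(1-\tau)_+^n$. This has expectation $O(n^3\sigma)$, which proves the first claim.

When $z'=\zeta$, the function $(x_j-\zeta_j)/d_j(\zeta)$ has mean zero on $K$, and has absolute value at most $n(1+\tau)$ on the larger dilation. Its weighted mean is therefore $O(n^4\sigma)$. ■

**Lemma 2** There is a $\lambda^*\in D$ with $y(A^T\lambda^*)=b$.

**Proof** *Cases (a) and (c).* The leverage at $\zeta$ is at most $C\eta^{3/5}$. (In case (c) this is because identical variables have equal coordinates at $\zeta$.) Consider the box of points $m$ with $|m_j-\zeta_j|\le d_j(\zeta)/2$ for all $j$. Their parameters $\theta$ are good. By (3) and Lemma 1, the continuous map
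$$m(\theta)\mapsto\tilde\zeta+m(\theta)-\bar x(\theta)$$
sends this box into itself. Brouwer's theorem gives a $\theta$ with $\bar x(\theta)=\tilde\zeta$, and then $y(\theta)=A\tilde\zeta=b$.

Thus multiplying the weight on $\{Ax=b\}$ by $e^{-\theta\cdot x}$ does not move its barycentre. The logarithm of the Laplace transform of this weight is strictly convex along $\ker A$. Hence $\theta$ is orthogonal to $\ker A$, that is, $\theta=A^T\lambda^*$.

*Case (b).* Write $z=m(\theta^0)$, $P=P(z)$ and $s_j=s_j(z)$. For $h$ in the image of $P$ with $\max_j|h_j|\le c$, put $\theta_j=\theta_j^0+h_j/s_j$. This vector lies in the row space of $A$. By (F1),
$$m_j(\theta)=z_j-s_jh_j+O(s_jh_j^2),$$
so $\theta$ is in range. By (3),
$$\frac{\bar x_j(\theta)-z_j}{s_j}=-h_j+q_j(h),\qquad |q_j(h)|\le Ch_j^2+\ell^CP_{jj}+Cn^{-2},$$
where $q$ is continuous. The equation $A\bar x(\theta)=b$ is equivalent to $h=Pq(h)$. It suffices to find a ball in the image of $P$ which $Pq$ maps into itself.

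If $\eta\|P\|_\infty^2\le\ell^{-C_0}$, take the ball of radius $r=c/\|P\|_\infty$ in the maximum norm. The image has norm at most $\|P\|_\infty(Cr^2+\ell^C\eta)\le r$.

If $\eta\sqrt k\le\ell^{-C_0}$, take the Euclidean ball of radius $r=c/\sqrt\eta$. On it $|h_j|\le\sqrt{P_{jj}}\,|h|\le c$. Since $\sum_jP_{jj}^2\le\eta k$, the image has norm at most $Ccr+\ell^C\sqrt{\eta k}\le r$. ■

Taking $y=b$ in the definition of $\Psi$ shows that $\Psi\ge\log\tilde v(b)$. By Lemma 2, equality holds at $\lambda^*$. So by Lemma 1 it is enough to find the minimum of $\Psi$ on $D$ within $\epsilon/2$.

Give $\lambda$ the Euclidean norm $|\mathrm{diag}(d(z))A^T\lambda|$. By (1), $D$ has diameter $O(n^{3/2})$. The subgradient $b-y(\theta)=A(z'-\bar x(\theta))$ has dual norm $O(n^{3/2})$, because $|z_j'-\bar x_j(\theta)|\le Cn\,d_j(z)$. Theorem 2 supplies this subgradient, and the value (2), with error any fixed power of $\epsilon/n$. The projected subgradient method therefore succeeds in $(n/\epsilon)^{O(1)}$ steps. This proves Theorem 1.

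## 3. The equations at the mode are contracting

We now prove Theorem 2, and use its notation from here on. Note that $\eta\ge1/n$. Put
$$\omega=\eta^{1/4},\qquad \beta=\eta^{-1/8},$$
$$r_0=\Big\lceil\frac{40\log(n/\delta)}{\log(1/\eta)}\Big\rceil,\qquad L=\Big\lceil\frac{8r_0\log n}{\log(1/\eta)}\Big\rceil,\qquad R=L+r_0+1.$$
Then $r_0\le L$, $R\le C\ell^2$, $\omega^{r_0}\le(\delta/n)^{10}$ and $\omega^L\le n^{-2r_0}$.

Partition $\{1,\dots,n\}$ into groups $G_1,\dots,G_R$ such that
$$\sum_{j\in G_i}a_ja_j^T\succeq\frac1{2R}I\qquad\text{for every }i.$$
A random partition fails with probability at most $Rk\,e^{-1/(8R\eta)}<1$, by the matrix Chernoff bound [Tropp 2012]. The partition is needed only in the analysis.

Let $S_i=\sum_{j\in G_i}X_ja_j$ have density $p_i=e^{-V_i}$, and write $p=e^{-V}$. Put
$$\xi_i=\nabla V_i(S_i),\qquad H_i=\nabla^2V_i(S_i),\qquad T_m=\nabla^mV(y^*).$$
Thus $T_1=0$. We write $\mathbf E_y$ for expectation conditional on $S=y$. *Expectations, probabilities and $L^q$ norms with no such subscript are conditional on $S=y^*$.*

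Let $J$ be a set of groups, and let $F$ be a function of polynomial growth of the variables outside these groups. Then $p(y)\mathbf E_yF$ is the convolution of the $p_i$, $i\in J$, with a finite signed measure. Placing one derivative on each $p_i$ gives
$$\nabla^{|J|}\big(p(y)\,\mathbf E_yF\big)=(-1)^{|J|}p(y)\,\mathbf E_y\Big[F\bigotimes_{i\in J}\xi_i\Big]. \tag{4}$$
In particular $\mathbf E\xi_i=0$.

Propositions 3 and 4 of §4 show that, for unit vectors $\theta$, $2\le q\le2R$ and $2\le m\le R$,
$$\|X_j\|_q\le Cq,\qquad\|\theta\cdot\xi_i\|_q\le\ell^C,\qquad\|T_m[\theta]\|\le\ell^{Cm}\le\beta^m. \tag{5}$$
Hence $\|T_m\|\le\sqrt k\,\beta^m$. It is essential that the factor $\sqrt k$ occurs only once, whatever the order $m$.

Let $f_j$ be the unconditioned density of $X_j$, and let $s!\,\gamma_{js}$ be its cumulant of order $s+1$. So $\gamma_{j1}=1$. Proposition 1 shows that $|\gamma_{js}|\le C^s$, and provides functions $\psi_{js}$ with $|\psi_{js}(x)|\le C^s(1+|x|)$ such that, for every $N\ge1$,
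$$xf_j=\sum_{s=1}^N\gamma_{js}\Big(-\frac d{dx}\Big)^sf_j+\Big(-\frac d{dx}\Big)^{N+1}(\psi_{j,N+1}f_j).$$
Write $D_j=a_j\cdot\nabla$. Convolving with the other summands of $S$, we obtain
$$p\,\mathbf E_yX_j=\sum_{s=1}^N\gamma_{js}(-D_j)^sp+(-D_j)^{N+1}\big(p\,\mathbf E_y\psi_{j,N+1}(X_j)\big). \tag{6}$$

Take $N=1$ and $y=y^*$, and use (4) with two groups $G_i,G_{i'}$ not containing $j$. This gives
$$\mathbf EX_j=\mathbf E\big[\psi_{j2}(X_j)(a_j\cdot\xi_i)(a_j\cdot\xi_{i'})\big].$$
Part (ii) of Theorem 2 now follows from (5).

For part (i), take $N=L$ in (6), multiply by $a_j/p$ and sum over $j$. We get
$$y=\nabla V+\sum_ja_j\sum_{s=2}^L\gamma_{js}\,e^{V}(-D_j)^se^{-V}+\mathcal E(y), \tag{7}$$
where
$$\mathcal E(y)=\sum_ja_j\,e^V(-D_j)^{L+1}\big(p\,\mathbf E_y\psi_{j,L+1}(X_j)\big).$$

We shall differentiate (7) $r-1$ times. For a list of tensors $U=(U_2,\dots,U_R)$, with $U_m$ of order $m$ and $U_1=0$, and for $1\le r\le r_0$, define
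$$F_r(U)=\sum_{s=2}^L\sum_{\mathcal P}\sum_\alpha(-1)^{s+|\mathcal P|}\sum_j\gamma_{js}\,a_j\otimes\bigotimes_{B\in\mathcal P}U_{m_B}[a_j^{|B|}]. \tag{8}$$
Here $\mathcal P$ runs over the partitions of $\{1,\dots,s\}$. The map $\alpha$ assigns each of the $r-1$ differentiations to a block of $\mathcal P$, and $m_B=|B|+|\alpha^{-1}(B)|$. The free indices are arranged as $\alpha$ prescribes.

We make one modification. Each factor $U_m[a_j^h]$ in (8) is replaced by the nearest point of the ball of radius $\eta^{h/2}\beta^m$ about the origin. This operation does not increase distances. By (5), it changes nothing when $U=T=(T_2,\dots,T_R)$.

**Lemma 3** Let $I_2=I$ and $I_r=0$ for $r>2$. Then
$$\|y^*-F_1(T)\|\le\omega^{r_0},\qquad\|T_r-I_r+F_r(T)\|\le\omega^{r_0}\quad(2\le r\le r_0).$$

**Proof** By the chain and product rules, $F_r(T)$ is the derivative of order $r-1$ at $y^*$ of the double sum in (7). So we must bound $\nabla^{r-1}\mathcal E(y^*)$.

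Fix $j$ and the $r-1$ coordinate directions, and apply the product rule. The derivatives falling on $e^V$ contribute $e^V$ times at most $r^r\ell^{Cr}$, by (5). The other factor carries at most $L+r_0=R-1$ derivatives, of which $L+1$ are in the direction $a_j$. Apply (4) with groups not containing $j$, and then Hölder's inequality and (5). This factor is at most $p(y^*)\,\ell^{CL}\eta^{L/2}$.

There are $n$ values of $j$ and at most $n^{r-1}$ choices of directions. Therefore
$$\|\nabla^{r-1}\mathcal E(y^*)\|\le n^{r_0}\ell^{CL}\eta^{L/2}\le n^{r_0}\omega^L\le n^{-r_0}\le\omega^{r_0}.\qquad■$$

Define a norm on lists by
$$|||U|||=\max_{2\le m\le R}(\omega/\beta)^m\|U_m\|.$$

**Lemma 4** For all $U,U'$ and $1\le r\le r_0$,
$$(\omega/\beta)^r\,\|F_r(U)-F_r(U')\|\le\tfrac12\,|||U-U'|||.$$

**Proof** Since $\sum_ja_ja_j^T=I$, for any tensors $W_j$ and $\Delta$, and any $h\ge1$, we have
$$\Big\|\sum_ja_j\otimes W_j\Big\|^2\le\sum_j\|W_j\|^2,\qquad\sum_j\|\Delta[a_j^h]\|^2\le\eta^{h-1}\|\Delta\|^2 .$$

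Fix $s,\mathcal P,\alpha$, and change $U$ to $U'$ in one block $B$ at a time. Use the two inequalities above for that block, and the imposed bound $\eta^{h/2}\beta^m$ for each of the others. The orders $m_B$ add up to $s+r-1$. So the change has norm at most
$$C^s\eta^{(s-1)/2}\beta^{s+r-1}\omega^{-m_B}\,|||U-U'|||.$$

Let $\nu$ be the number of differentiations which $\alpha$ assigns outside $B$. Then $r-m_B=\nu+1-|B|\ge\nu+1-s$. After multiplication by $(\omega/\beta)^r$, the coefficient is therefore at most
$$C^s(\sqrt\eta\,\beta/\omega)^{s-1}\omega^\nu=C^s\eta^{(s-1)/8}\omega^\nu .$$

The sum of $\omega^\nu$ over $\alpha$ is at most $(1+s\omega)^{r-1}\le2$. There are at most $s^{s+1}\le L^{3(s-1)}$ pairs $(\mathcal P,B)$. So the total coefficient is at most
$$\sum_{s\ge2}(CL^3\eta^{1/8})^{s-1}\le\tfrac12.\qquad■$$

**Finding the mode.** Start with $U=0$, and repeatedly replace $U_r$ by $I_r-F_r(U)$ for all $2\le r\le r_0$, keeping $U_r=0$ for $r>r_0$.

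Initially $|||U-T|||\le\sqrt k$. The orders above $r_0$ always contribute at most $\sqrt k\,\omega^{r_0}$ to this norm. By Lemmas 3 and 4, an error $e$ is followed by an error of at most $\max\{e/2+\omega^{r_0},\sqrt k\,\omega^{r_0}\}$. After $O(\ell)$ steps,
$$|||U-T|||\le3\sqrt k\,\omega^{r_0}.$$
Since $(\beta/\omega)^2\le n$, the quantities $F_1(U)$ and $\mathrm{tr}\,U_2$ approximate $y^*$ and $\mathrm{tr}\,T_2$ within $O(n^2(\delta/n)^{10})$.

The tensors have at most $n^{r_0}$ entries. The number of triples $(s,\mathcal P,\alpha)$ is $L^{O(L)}$, which is $n^{O(r_0)}$ because $L\le1/\eta$. So the time taken is
$$n^{O(r_0)}=(n/\delta)^{O(\log n/\log(1/\eta))}.$$

**Finding the height.** For $0\le t\le1$, replace each $X_j$ by $tX_j+\sqrt{1-t^2}\,Z_j$, with fresh standard normal $Z_j$. These variables are again $\delta$-smooth. Let $p_t$ and $T(t)$ be the resulting density and tensors, and put $\Phi(t)=\log\max p_t$.

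The Ornstein–Uhlenbeck equation reads $t\,\partial_tp_t=-\Delta p_t-\nabla\cdot(yp_t)$. Evaluating it at the unique mode gives
$$\Phi'(t)=\frac{\mathrm{tr}\,T_2(t)-k}{t}. \tag{9}$$

Put $t_0=\delta/n$. Then
$$\Phi(t_0)=-\frac k2\log2\pi+O(kt_0^2).$$
The upper bound holds because $p_{t_0}$ is a mixture of normal densities, and the lower bound is Jensen's inequality at $y=0$.

It remains to integrate (9) from $t_0$ to 1. For $s\ge2$ the coefficients in (8) are now $t^{s+1}\gamma_{js}$. The map $F_r$ is linear in these coefficients and vanishes at $U=0$. So the proof of Lemma 4 shows that changing $t$ to $t'$ changes $(\omega/\beta)^rF_r(U)$ by at most $|t-t'|\,|||U|||$. With Lemmas 3 and 4 this gives
$$|||T(t)-T(t')|||\le2\sqrt k\,|t-t'|+4\sqrt k\,\omega^{r_0}.$$
Hence the values of $\mathrm{tr}\,T_2(t)$ on a grid of $(n/\delta)^{O(1)}$ points determine the integral within $\delta/2$. We compute them by the iteration above. This completes the proof of Theorem 2.

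## 4. Technical Results

**Proposition 1** Let $f=e^{-\varphi}$ be the density of a $\delta$-smooth variable.

(i) $0\le\varphi''\le\delta^{-2}$ everywhere, and $\varphi''\le C$ on $[-\frac12,\frac12]$.

(ii) Define $\psi_0(x)=x$ and
$$\gamma_s=\int\psi_sf,\qquad\psi_{s+1}(x)=\frac1{f(x)}\int_x^\infty(\psi_s-\gamma_s)f .$$
Then $|\psi_s(x)|\le C^s(1+|x|)$ and $|\psi_1'(x)|\le C(1+|x|)$. Moreover $s!\,\gamma_s$ is the cumulant of order $s+1$, and the expansion of $xf$ used in §3 holds.

**Proof** (i) Write the variable as $X=tY+\sigma Z$, where $\sigma=\sqrt{1-t^2}$. Its density is log-concave, and
$$\varphi''(x)=\sigma^{-2}\big(1-\mathrm{Var}(Z\mid X=x)\big).$$
This proves the first claim, and also the second when $\sigma\ge1/10$.

By (1), $Y$ has density proportional to $e^{-\theta y}$ on an interval containing $[-1,1]$, with $|\theta|\le1$. Suppose $\sigma<1/10$ and $|x|\le1/2$. Given $X=x$, the variable $Z$ is a normal variable of mean $\theta\sigma/t$ and variance 1, restricted to an interval containing $[-0.4/\sigma,\,0.4/\sigma]$. Its variance is thus at least $1-C\sigma^2$.

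(ii) For $x,u\ge0$, log-concavity and (F1) give
$$\frac{f(x+u)}{f(x)}\le\frac{f(u)}{f(0)}\le Ce^{-cu}.$$
The bound on $\psi_s$ follows by induction. (For $x\le0$, integrate over $(-\infty,x]$ instead, using $\int(\psi_s-\gamma_s)f=0$.)

Next, $\psi_1'=\psi_1\varphi'-x$. By symmetry take $x\ge0$. If $\varphi'(x)\ge1$, the inequality $f(x+u)\le f(x)e^{-u\varphi'(x)}$ gives $0\le\psi_1\varphi'\le x+1$. Otherwise $-C\le\varphi'(0)\le\varphi'(x)<1$ by (F1), and the bound on $\psi_1$ suffices.

Finally, $\psi_sf=\gamma_sf-(\psi_{s+1}f)'$ and $\gamma_0=0$. Iterating this gives the expansion of $xf$. Integrating the expansion against $e^{ux}$ shows that the logarithmic derivative of the moment generating function has Taylor series $\sum_s\gamma_su^s$. ■

Fix a smooth function $0\le\chi\le1$ which equals 1 on $[-\frac19,\frac19]$ and vanishes outside $[-\frac12,\frac12]$. Put
$$M_i=\sum_{j\in G_i}(\chi(X_j)+\delta)\,a_ja_j^T,\qquad\text{so that}\qquad\frac\delta{2R}I\preceq M_i\preceq2I.$$
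Let $N_i$ be the matrix with columns $a_j$, $j\in G_i$. Thus $\|N_i\|_{op}\le1$. The next proof uses the variational bound of Ball, Barthe and Naor [2003].

**Proposition 2** $\ \|H_i\|_{op}\le C\,\mathbf E\big(\|M_i^{-1}\|_{op}^4\mid S_i\big)$.

**Proof** The law of the variables in $G_i$, given $S_i$, is unaffected by conditioning on $S$. Fix a unit vector $\theta$. On $\mathbf R^{G_i}$ put
$$W=\mathrm{diag}(\chi(x_j)+\delta),\qquad g=N_i^TM_i^{-1}\theta,\qquad v=Wg.$$
Then $N_iv=\theta$, and $v$ is bounded with bounded derivatives. So for small $h$, the map $x\mapsto x+hv(x)$ takes $\{N_ix=y\}$ diffeomorphically onto $\{N_ix=y+h\theta\}$. Since $N_i\nabla v=0$, its Jacobian there is $\det(I+h\nabla v)$. Hence
$$\frac{p_i(y+h\theta)}{p_i(y)}=\mathbf E\Big(\det(I+h\nabla v)\,e^{-\sum_j[\varphi_j(X_j+hv_j)-\varphi_j(X_j)]}\ \Big|\ S_i=y\Big).$$
Take logarithms, apply Jensen's inequality, add the results for $h$ and $-h$, and let $h\to0$. This gives
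$$0\le\theta^T\nabla^2V_i(y)\theta\le\mathbf E\Big(\|\nabla v\|^2+\sum_j\varphi_j''v_j^2\ \Big|\ S_i=y\Big).$$

By Proposition 1, $\varphi_j''v_j^2\le Cg_j^2$. Also, with $e_j$ the $j$th coordinate vector,
$$\partial_jv=\chi'(x_j)\,g_j\,\big(e_j-WN_i^TM_i^{-1}a_j\big).$$
Since $|g|\le\|M_i^{-1}\|_{op}$ and $\|M_i^{-1}\|_{op}\ge1/2$, the result follows. ■

**Proposition 3** The law of $X$ given $S=y^*$ has Poincaré constant $C_P\le\ell^C$. For unit vectors $\theta$ and $2\le q\le2R$,
$$\|X_j\|_q\le Cq,\qquad\big\|\,\|H_i\|_{op}\big\|_q\le CR^4,\qquad\|\theta\cdot\xi_i\|_q\le\ell^C. \tag{10}$$

**Proof** Let $\mathcal B(\Gamma,\tau)$ be the following statement about the conditional law: its covariance matrix is at most $\Gamma I$, and each marginal is within total variation distance $\tau$ of $f_j$.

Take $\tau$ to be a small absolute constant, and $\Gamma=C_2R^5$ with $C_2$ a large absolute constant. We show that $\mathcal B(\Gamma,\tau)$ implies both the Proposition and $\mathcal B(\Gamma/2,\tau/2)$.

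This suffices, by continuity along the path $tX_j+\sqrt{1-t^2}\,Z_j$. At $t=0$ the conditional law is normal, with covariance at most $I$ and with centred marginals of variance $1-|a_j|^2$. So $\mathcal B(\Gamma,\tau)$ holds there. The set of $t$ for which it holds is closed, and by the implication it is also open.

Assume then $\mathcal B(\Gamma,\tau)$. By (F2), $C_P\le\ell^C$.

*The moment bounds.* Each marginal is log-concave and gives mass at least $0.9$ to $[-4,4]$. So $\|X_j\|_q\le Cq$ by Borell's lemma.

By (F1), $\mathbf E\chi(X_j)\ge c$, and so $\mathbf EM_i\succeq(c/R)I$. Moreover
$$\sum_j(\partial_jM_i)^2\preceq C\sum_j|a_j|^2a_ja_j^T\preceq C\eta I.$$
By (F3), $\|M_i^{-1}\|_{op}\le CR$ except with probability
$$Ck\exp(-\ell^{-C}\eta^{-1/2})\le\delta^{8R}.$$
On the exceptional event $\|M_i^{-1}\|_{op}\le2R/\delta$. So the $L^{8R}$ norm of $\|M_i^{-1}\|_{op}$ is at most $CR$. Proposition 2 now gives the second bound in (10), with a constant that does not depend on $C_2$.

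The third bound follows from (F2), since $\theta\cdot\xi_i$ has mean zero and gradient $N_i^TH_i\theta$.

We also need a bound for $\xi_i$ which does not involve $C_P$. Placing two derivatives on $p_i$ gives $\nabla^2p(y^*)=p(y^*)\,\mathbf E(\xi_i\xi_i^T-H_i)$. This is negative semidefinite at the mode. Therefore
$$\mathbf E\,\xi_i\xi_i^T\preceq\mathbf EH_i\preceq CR^4I. \tag{11}$$

*The marginals.* The conditional density of $X_j$ is $hf_j$, where $h(x)$ is the unconditioned density of $S-X_ja_j$ at $y^*-xa_j$, divided by $p(y^*)$. For a group $G_i$ not containing $j$,
$$h'(x)/h(x)=\mathbf E(a_j\cdot\xi_i\mid X_j=x).$$
The squared total variation distance is at most $1-(\int\sqrt h\,f_j)^2$, which is the variance of $\sqrt h$ under $f_j$. By (F1) and (11), this is at most
$$C\int\frac{h'^2}{h}f_j\le C\,\mathbf E(a_j\cdot\xi_i)^2\le CR^4\eta\le\tau^2/4.$$

*The covariance.* Let $v$ be a unit vector supported on one group, and let $\xi,H$ belong to a different group. Put
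$$F=v\cdot(X-\mathbf EX),\qquad w=\sum_jv_j\psi_{j1}(X_j)\,a_j .$$
Since $xf_j=-(\psi_{j1}f_j)'$, integration by parts gives, for $j$ in the first group,
$$\mathbf E(X_jF)=\mathbf E\big[\psi_{j1}(X_j)(v_j+F\,a_j\cdot\xi)\big].$$
Multiplying by $v_j$ and summing, we obtain
$$\mathbf EF^2\le C+\|F\|_2\sqrt{\mathrm{Var}(w\cdot\xi)}. \tag{12}$$

Write $w=\bar w+\tilde w$ with $\bar w=\mathbf Ew$. Then $|\bar w|\le C$, so $\mathrm{Var}(\bar w\cdot\xi)\le CR^4$ by (11). Apply (F2) with $q=4$ to each coordinate of $\tilde w$, and use Proposition 1. This gives
$$\||\tilde w|\|_4^2\le CC_P\sum_jv_j^2|a_j|^2\le\ell^C\eta.$$
A further application of (F2), together with (10), gives
$$\mathrm{Var}(\tilde w\cdot\xi)\le C_P\Big(\sum_jv_j^2\,\mathbf E\big[\psi_{j1}'(X_j)^2(a_j\cdot\xi)^2\big]+\mathbf E|H\tilde w|^2\Big)\le\ell^C\eta\le1 .$$

So (12) yields $\mathbf EF^2\le CR^4$. An arbitrary unit vector is a sum of $R$ pieces supported on the groups. By Cauchy–Schwarz, the covariance matrix is thus at most $CR^5I$, where $C$ does not depend on $C_2$. This is at most $(\Gamma/2)I$ if $C_2$ is large enough. ■

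The last proof iterates the Poincaré inequality on Appell polynomials, in the manner of Kothari and Steinhardt [2017].

**Proposition 4** $\ \|T_m[\theta]\|\le\ell^{Cm}$ for unit vectors $\theta$ and $2\le m\le R$.

**Proof** For a set $J$ of groups, let the random tensor $W_J$ be the coefficient of $\bigotimes_{i\in J}\theta_i$ in the formal series
$$\exp\Big(\sum_i\theta_i\cdot\xi_i\Big)\Big/\ \mathbf E\exp\Big(\sum_i\theta_i\cdot\xi_i\Big).$$
Then $W_\emptyset=1$, and $\mathbf EW_J=0$ for $J\ne\emptyset$. For $i\in J$, the derivative of $W_J$ with respect to $\xi_i$ is $I\otimes W_{J\setminus i}$.

By (4), the series $p(y^*-\sum_i\theta_i)/p(y^*)$ and $\mathbf E\exp(\sum_i\theta_i\cdot\xi_i)$ have the same multilinear coefficients. So do their logarithms. Hence
$$T_m=\pm\,\mathbf E\big[\xi_1\otimes W_{\{2,\dots,m\}}\big]. \tag{13}$$

We claim that, for every fixed tensor $U$ of order $h=|J|\le R$,
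$$\|\langle U,W_J\rangle\|_{2R/h}\le\ell^{Ch}\,\|U\|.$$
This is clear for $h=0$, where the norm is that of $L^\infty$. For $h\ge1$, the gradient of $\langle U,W_J\rangle$ in the variables of $G_i$, $i\in J$, is $N_i^TH_iu$. Here the coordinates of $u$ are $\langle U^{(l)},W_{J\setminus i}\rangle$, where the $U^{(l)}$ are the slices of $U$ along the index $i$.

By Minkowski's inequality and induction,
$$\||u|\|_{2R/(h-1)}\le\ell^{C(h-1)}\Big(\sum_l\|U^{(l)}\|^2\Big)^{1/2}=\ell^{C(h-1)}\|U\|.$$
Now apply Hölder's inequality with the bound on $H_i$ in (10), sum over $i\in J$, and use (F2). Together these steps lose a factor of at most $CR^6\sqrt{C_P}$, which is a fixed power of $\ell$. This proves the claim.

By (13), the claim and Cauchy–Schwarz, $|\langle T_m[\theta],U\rangle|\le\ell^{Cm}\|U\|$ for every $U$. ■

## 5. Remarks

**Remark 1** Let $K=\{x\ge0:Ax=b\}$ be any bounded polytope containing a positive point. Repeat the $j$th column $\alpha_j$ times. The volume of the new polytope is an explicit multiple of $\int_K\prod_jx_j^{\alpha_j-1}\,dx$. So case (c) approximates these integrals over an arbitrary polytope, provided every $\alpha_j\ge1/\eta\ge\ell^{C_0}$. The bounds are then to be read with $n=\sum_j\alpha_j$.

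**Remark 2** The information about the centroid in (a), and the second condition in (b), are not used in Theorem 2. They serve to fix the scale of the smoothing and to place $\lambda^*$ in a convex region where $\Psi$ can be evaluated. We do not know whether small leverage at the centroid is enough by itself.

**Remark 3** Small leverage is used in two different ways. It makes the equations of §3 contract. It also lets us divide the variables into many groups, each of which absorbs one derivative. For a general polytope the second use fails for a real reason: the volume is only a piecewise polynomial function of $b$, and may have very few derivatives. That case remains open.
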